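# A short proof of the stability of boundary arcs for a regular second-order state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems with a scalar control and a regular scalar state constraint of second order, near a stationary point with continuous control that satisfies the strengthened Legendre–Clebsch condition. Hermant proved that a regular boundary arc with uniform strict complementarity persists under smooth perturbations preserving the order of the constraint. We give a short proof starting from the optimality conditions. It rests on one identity: a positive multiple of the third time derivative of the constraint has differential $e(\kappa\,dt-d\eta)$, where $e>0$, $\kappa$ is continuous and $d\eta$ is the constraint multiplier. The same identity gives Hermant's theorem on essential nonreducible touch points at which $\kappa\ne0$.

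## 1 Introduction

A shooting method for a state-constrained problem needs the number and order of the boundary arcs and touch points as input. To use it along a homotopy, one must know how this structure reacts to a change of the data. Bonnans and Hermant [2] studied this question for first-order constraints. For regular second-order constraints, under the strengthened Legendre–Clebsch condition, Hermant showed that regular boundary arcs with uniform strict complementarity are stable [7, Th. 3.1]. She also described what an essential nonreducible touch point can become when a certain coefficient is nonzero [7, Th. 4.4]. We prove both theorems with their original conclusions and no additional assumption.

The proof in [7] is the only earlier one we know. It imports from [6] the weak-\* convergence of the measure multipliers, the uniform convergence of the alternative multipliers, and a lemma on supports of measures. It then compares fourth derivatives of the perturbed and reference constraints at a maximum point of the second derivative. The reference third derivative jumps at junctions, so these form a separate case. Counting touch points takes a further argument on jumps.

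We simplify this in two ways.

* The measure multipliers are never compared. Their second primitives are affine away from the contact set, so linear extrapolation and Gronwall's lemma give all the convergence that is needed.
* The comparison of fourth derivatives is replaced by an identity along a single trajectory. It holds across junctions, whatever the contact set may be. Both theorems follow from the sign of the function $\kappa$ in this identity.

Several ingredients are borrowed. The alternative multipliers are those of [10, 3, 6]. Lipschitz continuity of the control is known in greater generality [5, 1]. Differentiating the control equation, and using the interior maximum of the second derivative between two contacts, are ideas from [7]. Our sign argument is an elementary relative of the comparison principles for clamped beams [4, 8], which Laurençot and Walker [9, Cor. 1.5] used to show that a coincidence set is an interval. No result of these papers is assumed in the proofs.

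Section 2 contains the setting and the estimate on multipliers. Boundary arcs are treated in Section 3 and touch points in Section 4. Section 5 comments on the scope of the argument.

## 2 Preliminaries

For $u\in L^\infty(0,T;\mathbb R)$ and $y\in W^{1,\infty}(0,T;\mathbb R^n)$, consider

$$
(\mathcal P)\qquad \min\int_0^T\ell(u,y)\,dt+\phi(y(T)),\qquad \dot y=f(u,y),\quad y(0)=y_0,\quad g(y(t))\le0\ \text{ on }[0,T].
$$

The standing assumptions are those of [7].

**(A0)** The maps $\ell,\phi,f$ are $C^3$ and $g$ is $C^4$, with locally Lipschitz derivatives of top order. The map $f$ is Lipschitz.

**(A1)** $g(y_0)<0$.

The constraint is of second order: $g^{(1)}:=g_yf$ does not depend on $u$, and we put $g^{(2)}:=g^{(1)}_yf$.

**Notation.** Subscripts denote partial derivatives, and costates are row vectors. Along a feasible trajectory we write

$$x(t):=g(y(t))\le 0,\qquad I:=\{t\in[0,T]:x(t)=0\},$$

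so that $\dot x=g^{(1)}(y)$ and $\ddot x=g^{(2)}(u,y)$. A *touch point* is an isolated point of the contact set $I$. A *boundary arc* is a maximal nonempty open interval $(\tau_{en},\tau_{ex})\subset I$. It is *regular* if its endpoints lie in $(0,T)$ and $x<0$ immediately before $\tau_{en}$ and immediately after $\tau_{ex}$.

**Optimality conditions.** Let $H(u,y,\pi):=\ell(u,y)+\pi f(u,y)$. A feasible trajectory is a *stationary point* if there are right-continuous functions $\pi,\eta$ of bounded variation, with $\eta(T)=0$, such that

$$-d\pi=H_y\,dt+g_y\,d\eta,\quad \pi(T)=\phi_y(y(T)),\quad H_u=0\ \text{a.e.},\quad d\eta\ge0,\quad \operatorname{supp}d\eta\subset I.$$

**Alternative formulation.** Define

$$m(t):=\int_{(t,T]}(s-t)\,d\eta(s),\qquad p:=\pi+\eta\, g_y(y)-m\,g^{(1)}_y(y),$$

$$\tilde H(u,y,p,m):=\ell(u,y)+pf(u,y)+m\,g^{(2)}(u,y).$$

The pair $(p,m)$ is called $(p^2,\eta^2)$ in [7]. The function $m$ is Lipschitz and $\dot m=\eta$ a.e. Thus $m$ is affine on an open interval exactly when $d\eta$ vanishes there.

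We have $g_yf_u=0$ and $\frac{d}{dt}g^{(j)}_y=g^{(j+1)}_y-g^{(j)}_yf_y$ for $j=0,1$, where $g^{(0)}=g$. Substituting these relations, the terms in $d\eta$ cancel in $dp$. Hence $p$ is Lipschitz and

$$-\dot p=\tilde H_y\ \text{ a.e.},\qquad p(T)=\phi_y(y(T)),\qquad \tilde H_u=0\ \text{ a.e.}\tag{1}$$

We collect the variables in $X:=(u,y,p,m)$.

**Assumptions.** Fix a stationary point $(\bar u,\bar y)$ of $(\mathcal P)$. Bars mark all objects attached to it.

**(A2)** There are $\gamma,\sigma>0$ such that $|g^{(2)}_u(\bar u(t),\bar y(t))|\ge\gamma$ for a.a. $t$ in $N:=\{t\in[0,T]:\operatorname{dist}(t,\bar I)\le\sigma\}$.

**(A3)** The control $\bar u$ is continuous, and $\tilde H_{uu}(\bar X(t))\ge\alpha$ on $[0,T]$ for some $\alpha>0$.

*Uniform strict complementarity* holds on a boundary arc if $\ddot m=d\eta/dt$ is bounded below on that arc by a positive constant.

**Perturbed problem.** Let $(\mathcal P^\mu)$ have data $\ell^\mu,\phi^\mu,f^\mu,g^\mu,y_0^\mu$, where $\mu$ ranges over an open subset of a Banach space.

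**Definition 2.1** ([7, Def. 2.4])**.** The family $(\mathcal P^\mu)$ is a *stable extension* of $(\mathcal P)$ if:

* $(\mathcal P^{\bar\mu})=(\mathcal P)$ for some $\bar\mu$;
* the data are $C^3$ ($C^4$ for $g$) jointly in their arguments and $\mu$, with top-order derivatives that are locally Lipschitz, uniformly in $\mu$;
* $f^\mu$ is Lipschitz, uniformly in $\mu$;
* $(g^\mu)^{(1)}$ is independent of $u$ for every $\mu$.

From now on a stable extension is fixed. The symbol $X$ stands for any stationary point of $(\mathcal P^\mu)$ with any choice of its multipliers, and

$$\varepsilon:=\|u-\bar u\|_\infty+\|\mu-\bar\mu\|.$$

"For small $\varepsilon$" means for all such $(X,\mu)$ with $\varepsilon$ below a positive threshold. This includes $(\bar X,\bar\mu)$. We omit the superscript $\mu$ on the data.

**Stability of multipliers.**

**Lemma 2.2.** *Assume (A2)–(A3).*

(i) *There is $C$ such that $\|X-\bar X\|_\infty\le C\varepsilon$ for small $\varepsilon$.*

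(ii) *For small $\varepsilon$, the control $u$, and hence $X$, has a Lipschitz representative.*

(iii) *If $K\subset(0,T)$ is an open interval with $d\bar\eta(K)>0$, then $I\cap K\neq\emptyset$ for small $\varepsilon$.*

*Proof.* (i) Write $\Delta y=y-\bar y$, and so on. The constants below do not depend on $(X,\mu)$. Gronwall's lemma gives $\|\Delta y\|_\infty\le C\varepsilon$. Since $\bar x$ is negative on the compact set $\{\operatorname{dist}(\cdot,\bar I)\ge\sigma/2\}$, so is $x$ for small $\varepsilon$. Both $d\eta$ and $d\bar\eta$ then vanish on that set.

The system (1) is affine in $(p,m)$. Subtracting the reference system gives, a.e.,

$$-\Delta\dot p=\Delta p\,f_y+\Delta m\,g^{(2)}_y+O(\varepsilon),\qquad \Delta p(T)=O(\varepsilon),\tag{2}$$

$$0=\Delta p\,f_u+\Delta m\,g^{(2)}_u+O(\varepsilon).\tag{3}$$

The coefficients are evaluated at $(u,y,\mu)$ and are uniformly bounded. The only multipliers in the remainders are the fixed ones, $(\bar p,\bar m)$. Put $D(t):=\max_{[t,T]}|\Delta p|$. We claim that

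$$|\Delta m(t)|\le C(\varepsilon+D(t))\qquad\text{for all }t\in[0,T].\tag{4}$$

On $N$ this follows from (3) and the continuity of $\Delta m$ and $D$, because $|g_u^{(2)}|\ge\gamma/2$ a.e. on $N$ for small $\varepsilon$.

Let $t\notin N$. If $\bar I$ has no point after $t$, then $m(t)=\bar m(t)=0$. Otherwise let $\tau>t+\sigma$ be the first such point. Both measures vanish on $[t,\tau-\sigma/2]$, so $\Delta m$ is affine there, and

$$|\Delta m(t)|\le(1+4T/\sigma)\max\{|\Delta m(\tau-\sigma)|,\ |\Delta m(\tau-\sigma/2)|\}.$$

The two times on the right lie in $N\cap[t,T]$, and $D$ is nonincreasing. This proves (4).

By (2) and (4), $D(t)\le C\varepsilon+C\int_t^TD(s)\,ds$. Gronwall's lemma gives $D(0)\le C\varepsilon$, and (4) then bounds $\Delta m$.

(ii) Put $z=(y,p,m)$, which is Lipschitz. By (A3) and (i), for small $\varepsilon$ and all sufficiently close $s,t$ outside a null set, we have $\tilde H_{uu}(\cdot,z(t))\ge\alpha/2$ between $u(s)$ and $u(t)$. Since $\tilde H_u$ vanishes at both $X(s)$ and $X(t)$,

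$$\tfrac\alpha2|u(s)-u(t)|\le|\tilde H_u(u(s),z(t))|=|\tilde H_u(u(s),z(t))-\tilde H_u(u(s),z(s))|\le C|z(t)-z(s)|.$$

(iii) On $K$, the function $\bar m$ lies outside the space of affine functions, which is closed in the uniform norm. By (i), so does $m$ for small $\varepsilon$. Hence $K$ meets $\operatorname{supp}d\eta\subset I$. ∎

We always use the representative given by (ii), so the bound in (i) holds at every time.

## 3 Stability of boundary arcs

**Theorem 3.1** (Hermant [7, Th. 3.1])**.** *Let $(\bar u,\bar y)$ be a stationary point satisfying (A2)–(A3). Let $(\bar\tau_{en},\bar\tau_{ex})$ be a regular boundary arc on which $\ddot{\bar m}\ge\beta>0$. For each stable extension and each sufficiently small $\delta>0$, there are $\rho,\varrho>0$ with the following property.*

*If $(u,y)$ is a stationary point of $(\mathcal P^\mu)$ with $\|u-\bar u\|_\infty<\rho$ and $\|\mu-\bar\mu\|<\varrho$, then its contact set in $(\bar\tau_{en}-\delta,\bar\tau_{ex}+\delta)$ is the closure of a single boundary arc $(\tau_{en},\tau_{ex})$. In particular there is no touch point in that interval. Moreover,*

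$$|\tau_{en}-\bar\tau_{en}|<\delta,\qquad|\tau_{ex}-\bar\tau_{ex}|<\delta,\qquad \ddot m\ge\beta/2\ \text{ on }(\tau_{en},\tau_{ex}).$$

We first derive the identity on which the proof rests. On the open set

$$\mathcal O:=\{(X,\mu):g^{(2)}_u\ne0,\ \tilde H_{uu}>0\},$$

define the scalar functions

$$a:=\frac{(g^{(2)}_u)^2}{\tilde H_{uu}}>0,\qquad V:=-\frac{g^{(2)}_yf}{g^{(2)}_u},\qquad R:=\frac{\tilde H_yf_u-\tilde H_{uy}f-\tilde H_{uu}V}{g^{(2)}_u},$$

and the vector fields, in the variables $X=(u,y,p,m)$,

$$A:=(V,\ f,\ -\tilde H_y,\ R),\qquad B:=(g^{(2)}_u/\tilde H_{uu},\ 0,\ 0,\ -1).$$

All of these are $C^1$, because $g^{(2)}$, $\tilde H$ and $\tilde H_u=\ell_u+(p+mg^{(1)}_y)f_u$ are $C^2$. Therefore

$$\kappa:=R_XA$$

is continuous on $\mathcal O$. As the next proof shows, $A$ is the vector field followed on boundary arcs, and $\kappa$ is the density of $d\eta$ there.

**Lemma 3.2.** *Let $X$ be a Lipschitz stationary point of $(\mathcal P^\mu)$, and let $J\subset(0,T)$ be a compact interval on which $(X(t),\mu)\in\mathcal O$. There are a continuous function $e>0$ and a right-continuous function $Q$ of bounded variation such that, in the interior of $J$,*

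$$x^{(3)}=\frac ae\,Q\ \text{ a.e.},\qquad dQ=e\,\big(\kappa(X,\mu)\,dt-d\eta\big).\tag{5}$$

*In particular, $\ddot m=\kappa(X,\mu)$ on every open subinterval of $J$ on which $x=0$.*

*Proof.* Put $q:=R(X,\mu)-\eta$, so that $\dot m=R-q$ a.e. Differentiating $\tilde H_u=0$ once gives

$$0=\tilde H_{uu}\dot u+\tilde H_{uy}f-\tilde H_yf_u+g^{(2)}_u(R-q)=\tilde H_{uu}(\dot u-V)-g^{(2)}_uq.$$

Consequently, a.e. on $J$,

$$\dot X=A+qB,\qquad x^{(3)}=g^{(2)}_u(\dot u-V)=aq.\tag{6}$$

By the chain rule, $q$ satisfies the linear equation

$$dq=(\kappa+q\,R_XB)\,dt-d\eta.\tag{7}$$

Take the integrating factor $e(t):=\exp\big(-\int_{\min J}^tR_XB\,ds\big)$ and set $Q:=eq$. This gives (5). On an open interval where $x=0$ we have $Q=0$, and hence $d\eta=\kappa\,dt$. ∎

**Lemma 3.3.** *In the setting of Lemma 3.2:*

(i) *If $\kappa(X,\mu)>0$ on $J$, then $I\cap J$ is empty, a point, or a closed interval.*

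(ii) *If $\kappa(X,\mu)<0$ on $J$, then $I\cap J$ has at most two points.*

*Proof.* Let $s<t$ be points of $I\cap J$ with $x\not\equiv0$ on $[s,t]$. They are maximum points of the $C^2$ function $x$, so $\ddot x(s)\le0$ and $\ddot x(t)\le0$. Also $\ddot x(c)>0$ for some $c\in(s,t)$, since otherwise $x$ would be concave, hence nonnegative, on $[s,t]$. Thus the Lipschitz function $\ddot x$ has a positive increment over $[s,c]$ and a negative one over $[c,t]$. By (5),

$$Q(r)>0>Q(r')\quad\text{for some }\ s<r<r'<t.\tag{8}$$

(i) If the closed set $I\cap J$ were disconnected, we could choose $s,t$ with $x<0$ on $(s,t)$. There $d\eta=0$, so $Q$ increases by (5). This contradicts (8).

(ii) Since $d\eta\ge0$, the function $Q$ is strictly decreasing throughout the interior of $J$. In particular $x$ vanishes on no subinterval. Given three contact points $t_1<t_2<t_3$, property (8) would give a negative value of $Q$ in $(t_1,t_2)$ and a positive value in $(t_2,t_3)$, which is impossible. ∎

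*Proof of Theorem 3.1.* Let $J:=[\bar\tau_{en}-\delta,\bar\tau_{ex}+\delta]$. Take $\delta<\min\{\sigma,(\bar\tau_{ex}-\bar\tau_{en})/2\}$ so small that $J\subset(0,T)$ and $\bar I\cap J=[\bar\tau_{en},\bar\tau_{ex}]$. By (A2)–(A3), $(\bar X,\bar\mu)$ stays in $\mathcal O$ on $J$. Lemma 3.2 gives $\kappa(\bar X,\bar\mu)=\ddot{\bar m}\ge\beta$ on the reference arc. Hence $\kappa(\bar X,\bar\mu)\ge3\beta/4$ on $J$ for all sufficiently small $\delta$.

Fix such a $\delta$. For small $\varepsilon$, Lemma 2.2 shows that:

* $X$ is Lipschitz, and on $J$ we have $(X,\mu)\in\mathcal O$ and $\kappa(X,\mu)\ge\beta/2$;
* $x<0$ at both endpoints of $J$;
* $I$ meets both $(\bar\tau_{en},\bar\tau_{en}+\delta)$ and $(\bar\tau_{ex}-\delta,\bar\tau_{ex})$.

By the first property and Lemma 3.3(i), $I\cap J$ is connected. By the other two, it is an interval $[\tau_{en},\tau_{ex}]$ of positive length, with $|\tau_{en}-\bar\tau_{en}|<\delta$ and $|\tau_{ex}-\bar\tau_{ex}|<\delta$. In its interior, $\ddot m=\kappa\ge\beta/2$ by Lemma 3.2. It remains to take $\rho=\varrho$ equal to half the threshold on $\varepsilon$. ∎

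## 4 Nonreducible touch points

**Definition 4.1.** A touch point $\bar\tau\in(0,T)$ of $(\bar u,\bar y)$ is *essential* if $d\bar\eta(\{\bar\tau\})>0$, and *nonreducible* if $\ddot{\bar x}(\bar\tau)=0$. We set

$$\bar\lambda(\bar\tau):=-(a\kappa)(\bar X(\bar\tau),\bar\mu).$$

This is the coefficient of [7, (58)]. There, the relations $\tilde H_u=0$ and $\ddot x=g^{(2)}$ are differentiated twice along an arc, and $\ddot u,\dot u,\dot m$ are eliminated. The result is written

$$x^{(4)}+a\ddot m+\Lambda(x^{(3)},X,\mu)=0,$$

and the coefficient is defined as $\Lambda(0,\bar X(\bar\tau),\bar\mu)$. In our notation, this elimination amounts to differentiating $x^{(3)}=aq$ with the help of (6)–(7):

$$x^{(4)}+a\ddot m=a\kappa+q\,\big(aR_XB+a_X(A+qB)\big),\qquad q=x^{(3)}/a.$$

Hence $\Lambda(0,X,\mu)=-a\kappa$.

**Theorem 4.2** (Hermant [7, Th. 4.4])**.** *Let $(\bar u,\bar y)$ be a stationary point satisfying (A2)–(A3), with an essential nonreducible touch point $\bar\tau\in(0,T)$. For each stable extension and each sufficiently small $\delta>0$, there are $\rho,\varrho>0$ such that the following holds for all stationary points $(u,y)$ of $(\mathcal P^\mu)$ with $\|u-\bar u\|_\infty<\rho$ and $\|\mu-\bar\mu\|<\varrho$.*

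(i) *If $\bar\lambda(\bar\tau)<0$, the contact set in $(\bar\tau-\delta,\bar\tau+\delta)$ is either one touch point or the closure of one boundary arc. In the second case uniform strict complementarity holds on the arc.*

(ii) *If $\bar\lambda(\bar\tau)>0$, this contact set consists of one or two touch points.*

*Proof.* Suppose $\bar\lambda(\bar\tau)\neq0$ and let $J:=[\bar\tau-\delta,\bar\tau+\delta]$. Take $\delta<\sigma$ so small that $J\subset(0,T)$, $\bar I\cap J=\{\bar\tau\}$, and $\kappa(\bar X,\bar\mu)$ has the strict sign of $-\bar\lambda(\bar\tau)$ on $J$.

By Lemma 2.2, for small $\varepsilon$ the hypotheses of Lemma 3.2 hold and $\kappa(X,\mu)$ has the same strict sign on $J$. The same lemma shows that $I$ avoids the endpoints of $J$ and, since $\bar\tau$ is essential, meets its interior. The two assertions on the contact set now follow from the two parts of Lemma 3.3. On a boundary arc in case (i), $\ddot m=\kappa\ge\min_J\kappa>0$. ∎

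**Example 4.3.** As a check on the signs, take the local data of [7, Ex. 4.6]:

$$\ell=\tfrac12u^2+\mu_1y_1,\qquad f=(y_2,u),\qquad g=y_1-\mu_2.$$

Then $a=1$, $V=0$, $R=p_1$, $e=1$ and $\kappa=-\mu_1$. So $\bar\lambda=\bar\mu_1$, as found in [7]. Identity (5) becomes $dx^{(3)}=-\mu_1\,dt-d\eta$, the equation of a uniformly loaded beam below an obstacle. Lemma 3.2 says that the general problem has the same form, up to positive weights, with load $\kappa$.

## 5 Remarks

**Remark 5.1.** The proofs use neither (A1) nor, in Theorem 4.2, nonreducibility. These assumptions are kept only to match the statements of [7]. We also never assume that a contact set has finitely many components, or that the constraint is inactive at time $T$.

**Remark 5.2.** As in [7], both theorems describe all nearby stationary points without asserting that any exist. Existence under a strong second-order sufficient condition is proved in [6]. Convergence of the homotopy algorithm, under further assumptions, is proved in [7, §§5–7] using the two structure theorems. We have not reproved those results.
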